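# Limits of Minimum-Volume Security Synthesis for Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volume of the set of states reachable under undetected sensor attacks is a natural measure of the security of a control loop. Murguia, Shames, Ruths, and Nešić reduce it with a semidefinite program that selects a controller and a monitor under an attack-free $\mathcal L_2$-gain specification. Because volume is not convex in their variables, they minimize a trace instead. We ask how much any other method can gain. Let the plant have order $n$, and let its process noise cover the unit ball, which serves as the unit of volume. If $\bar V^*$ is the least volume that the constraints of the program can certify, the trace design has volume at most $2^{n/2}(\bar V^*)^n$, and the exponent $n-1$ does occur. We prove that, for binary-encoded data and every $\varepsilon>0$, no polynomial-time method working within the same constraints attains the exponent $n^{1-\varepsilon}$ unless P = NP. If any controller meeting the gain specification and any monitor without false alarms are allowed, the exponent $n^{1/2-\varepsilon}$ remains NP-hard.

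*Key words:* Networked control systems; security metrics; reachable sets; trace relaxation; hardness of approximation.

## 1 Introduction

A monitor that tolerates noise must also tolerate some attacks. Much recent work on Networked Control Systems therefore measures security by the states that can be reached without an alarm [9,10,14]. In [10], the volume of this *stealthy reachable set* is proposed as a security metric and bounded by the volume of an ellipsoid with shape matrix $Y$. The requirements on the controller and the monitor are then written as Linear Matrix Inequalities (LMIs).

This paper concerns the cost function of that synthesis. The natural cost, $\log\det Y$, is concave, and [10] replaces it by $\operatorname{trace}Y$. How much is lost in this step? Could another change of variables, or an iteration such as the log-det heuristic [4], recover the loss? There is some reason for hope, since related volume problems without a controller have exact convex reformulations [7].

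The *main contributions* are the following. Throughout, the process noise covers the unit ball, and volumes are measured relative to that ball.

1) The trace design raises the best certifiable volume to a power of at most $n$, up to a factor $2^{n/2}$. An example attains the power $n-1$.

2) Within the LMIs of [10], the power $n^{1-\varepsilon}$ is NP-hard to attain, even with an extra factor $2^{n^C}$ for any fixed $C$. In the worst case, the trace is thus an essentially optimal surrogate.

3) Without the LMIs, the power $n^{1/2-\varepsilon}$ is still NP-hard, even if the gain specification may be exceeded by a factor $2^{n^C}$. This covers linear controllers of any order and all monitors without false alarms. It also covers nonlinear controllers if the convex hull of the reachable set is measured.

The hard plants are stable and have one sensor. Their data have polynomially many bits but exponentially large magnitudes.

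Several earlier complexity results are related. Structured stabilization problems are NP-hard [2], and sensor selection for Kalman filtering has no constant-factor approximation [15]. In those problems the set of admissible designs is nonconvex, whereas here it is described by LMIs. The closest work concerns rank minimization. Chawin and Haviv [3] exclude every constant factor for real positive semidefinite matrix completion. Under subexponential-time assumptions, Guruswami, Ren, and Tang [5] use moment matrices to obtain the gap $n^{o(1/\log\log n)}$ in characteristic two, and [1] gives a similar gap for sparse real vectors.

These gaps do not suffice here. Each unknown costs one plant state, so we need a gap that is almost linear in the number of unknowns. It must also hold for Hankel matrices and survive small errors. We obtain it by combining Prony's classical relation between Hankel rank and sums of exponentials with the hashing construction of Guruswami, Umans, and Vadhan [6]. As we recall, power sums and Hankel reconstruction also underlie the hardness result for the closest vector problem in [11]. No result from [11] is used.

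Section 2 constructs the hard Hankel problem. Section 3 describes the system and the synthesis program. Section 4 gives upper and lower bounds on volumes, and Section 5 proves the main results. Conclusions are drawn in Section 6, and the longest proof is given in the appendix.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\sigma_i$ and $\sigma_{\min}$ for singular values. For a polynomial $f$, $\|f\|_1$ is the sum of the moduli of its coefficients.

The first lemma uses the construction and the argument of [6].

**Lemma 1** *Let $h$ and $q$ be powers of two with $q\ge cNh$, where $c,N\in\mathbb N$, and let $d=h^c$. There are $\mathbb F_2$-linear maps $\mathsf h_\lambda:\mathbb F_2^N\to\mathbb F_q^c$, $\lambda\in\mathbb F_q$, computable in time polynomial in $q$, with the following property. For every set $\mathcal U\subseteq\mathbb F_2^N$ of at most $d$ points, every function $\mathcal U\to\{0,1\}$ can be written as $\sum_\lambda\psi_\lambda\circ\mathsf h_\lambda$, with real functions $\psi_\lambda$ bounded in modulus by $d!$.*

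***Proof:*** Identify $\mathbb F_2^N$ with a field $\mathbb F_2(\zeta)$ of degree $N$, which can be constructed in deterministic polynomial time [13]. For $0\le i<c$, write $z^{h^i}=X_i^z(\zeta)$, where $X_i^z$ is a polynomial over $\mathbb F_2$ of degree less than $N$. Set
$$\mathsf h_\lambda(z)=(X_0^z(\lambda),\dots,X_{c-1}^z(\lambda)).$$
This is linear in $z$ because $h$ is a power of two.

Let $e<d$ have base-$h$ digits $e_i$. The polynomial $\prod_i(X_i^z)^{e_i}$ has degree less than $q$, and its value at $\zeta$ is $z^e$. By Lagrange interpolation over the algebraic closure of $\mathbb F_2$, this value is a fixed linear combination of the values at the points $\lambda\in\mathbb F_q$. Hence $z\mapsto z^e$ lies in the span of the indicator functions of the fibers of the maps $\mathsf h_\lambda$.

The Vandermonde matrix $(z^e)_{e<d,\,z\in\mathcal U}$ has full column rank. So the incidence matrix between fibers and $\mathcal U$ has full column rank in characteristic two, and one of its maximal minors is odd. Cramer's rule over the reals gives the claim. ■

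Next, consider vectors $\mu\in\mathbb R^\nu$, $\nu=\ell(D+d)$, made of $\ell$ blocks of length $D+d$. Let $J$ shift every block up by one entry, filling in a zero, and let $P$ set the last $d$ entries of every block to zero. Then
$$H(\mu):=[\,P\mu,\ PJ\mu,\ \dots,\ PJ^{d-1}\mu\,]$$
is, apart from zero rows, a stack of $\ell$ Hankel matrices of size $D\times d$. An *atom with node $y$* is a vector with one block equal to $(1,y,\dots,y^{D+d-1})$ and all other blocks zero. If $\mu$ is a sum of $\rho$ atoms, then $\operatorname{rank}H(\mu)\le\rho$.

**Proposition 1** *Fix $\varepsilon\in(0,1)$. Given a 3-CNF formula with $N$ variables and at most $N$ clauses, $N$ sufficiently large, one can compute in polynomial time integers $\ell,D,d,\rho,R$, an integer matrix $\Phi$, and an integer vector $\phi$ such that $d\ge N$, $\rho\le d^{\varepsilon}$, $\nu\le d^{1+\varepsilon}$, $R\ge4$, and:*

*(i) if the formula is satisfiable, then $\Phi\mu=\phi$ has a solution that is a sum of at most $\rho$ atoms with real nodes, whose norms add up to at most $R/4$;*

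*(ii) otherwise, $|\Phi\mu-\phi|\le 1/R$ implies $\sigma_{\min}(H(\mu))\ge 1/R$.*

***Proof:*** Fix an integer $c$ with $\varepsilon c^2>2c+4$. Choose powers of two $h\in[N^c,2N^c)$ and $q\in[cNh,2cNh)$, and put
$$d=h^c,\qquad D=8q^c+3Nd,\qquad w=8(N+1)d,\qquad M=2w^{N+1}.$$
Encode $z\in\mathbb Z^N$ by the integer $\iota z=\sum_{i=1}^N z_iw^i$.

A *test* $j$ is a pair consisting of a clause and an element $\lambda\in\mathbb F_q$. To each test we attach the following objects.

- The subspace $\mathcal K_j$ of vectors in $\ker\mathsf h_\lambda$ that vanish on the variables of the clause. It has at most $8q^c$ cosets, and the truth value of the clause is constant on each.
- A set $S_j\subseteq\{0,1\}^N$ with one representative of each coset on which the clause is true, and the polynomial $\pi_j(y)=\prod_{z\in S_j}(y-\iota z)$.
- A set of *steps* $\Omega_j\subset\mathbb Z^N$. It consists of the $0/1$ lifts of a basis of $\mathcal K_j$ and the $N$ standard basis vectors multiplied by $-2$.

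The vector $\mu$ has one block $\mu_0$, and one block $\mu_{j,\omega}$ for every test $j$ and step $\omega\in\Omega_j$. We regard each block as a linear functional on polynomials, with entry $t=0,1,\dots$ giving its value on $y^t$. An atom is then evaluation at its node. Let $\Delta_\omega f(y)=f(y+\iota\omega)-f(y)$. The system $\Phi\mu=\phi$ is
$$\mu_0[1]=1,\qquad \mu_0[f]+\sum_{\omega\in\Omega_j}\mu_{j,\omega}[\Delta_\omega f]=0, \tag{1}$$
for every test $j$ and every $f=y^t\pi_j(y)$ of degree less than $D$.

Set $\rho=1+2N^3q$ and $R=4\ell\rho M^{8D}$. There are at most $Nq$ tests, so $\ell\le1+2N^2q$. Thus $d=\Theta(N^{c^2})$, $\rho=O(N^{c+4})$, and $\nu=O(N^{c^2+2c+3})$. The size bounds follow, and all numbers have polynomially many bits.

To prove (i), let $z\in\{0,1\}^N$ satisfy the formula, and let $z'\in S_j$ represent its coset. Adding at most $N$ lifted basis vectors to $z$ gives a vector congruent to $z'$ modulo 2. Steps of the second kind then lead to $z'$. The resulting path has at most $2N^2$ steps and stays in $[0,N+1]^N$.

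Let $\mu_0$ be evaluation at $\iota z$. Whenever the path of test $j$ takes the step $\omega$ from a point $z''$, add evaluation at $\iota z''$ to $\mu_{j,\omega}$. The second expression in (1) then telescopes to $f(\iota z')=0$. We have used at most $\rho$ atoms, each with node in $[0,M]$ and norm at most $M^{4D}$. This proves (i).

Part (ii) is proved in the appendix. ■

## 3 System and Monitor Description

### 3.1 System Dynamics

We use the setting of [10], with identity sensor-noise matrix and with all systems at rest at $k=0$. The plant is
$$x_{k+1}=A^px_k+B^pu_k+Ev_k,\qquad \bar y_k=C^px_k+\eta_k+\Gamma\delta_k,$$
where $x_k\in\mathbb R^n$, $|v_k|^2\le\bar v$, and $|\eta_k|^2\le\bar\eta$. The matrix $\Gamma$ selects the sensors that receive the attack $\delta_k$. The monitor computes
$$r_k=\bar y_k-C^p\hat x_k,\qquad \hat x_{k+1}=A^p\hat x_k+B^pu_k+Lr_k,$$
and raises an alarm when $r_k^T\Pi r_k>1$. The controller, of order $n$, is
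$$x^c_{k+1}=A^cx^c_k+B^c\bar y_k,\qquad u_k=C^cx^c_k+D^c\bar y_k.$$
Without attacks, the $\mathcal L_2$ gain from $(\eta,v)$ to the performance output $s=C^sx+D^su+D_1\eta+D_2v$ must not exceed $\gamma$.

**Assumption 1** *The process noise covers the unit ball $\mathbb B^n$, that is, $\bar vEE^T\succeq I$.*

When $E$ has full row rank, this only fixes the units of the state.

### 3.2 The Synthesis Program

Let $e=x-\hat x$ and $A_L=A^p-LC^p$. Substituting $\delta_k=\Gamma^+(r_k-C^pe_k-\eta_k)$ gives a linear system with state $(x,x^c,e)$ and input $(\eta,v,r)$. Denote its matrices by $(\mathcal A,\mathcal B)$. Let $\mathcal M$ be the attack-free closed-loop matrix that maps $(x_k,x_k^c,\eta_k,v_k)$ to $(x_{k+1},x^c_{k+1},s_k)$.

An instance also specifies $a,b,\beta,\tau\in(0,1)$ and $\epsilon_0>0$. Put $c_0=\frac{2-a}{1-a}+\epsilon_0+\bar\eta$. A *feasible point* consists of a controller, a monitor with $\Pi\succ0$, scalars $a_1,a_2\in(0,1)$ with $a_1+a_2\ge a$, and positive definite matrices $Q\in\mathbb R^{2n\times2n}$ and $Z\in\mathbb R^{n\times n}$ such that
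$$\operatorname{diag}[Q,Z]\succeq\tfrac1a\mathcal A\operatorname{diag}[Q,Z]\mathcal A^T+\mathcal B\operatorname{diag}\Big[\tfrac{\bar\eta}{1-a_1}I,\tfrac{\bar v}{1-a_2}I,\tfrac{1}{1-b}\Pi^{-1}\Big]\mathcal B^T,\tag{2a}$$
$$Z\succeq\tfrac1aA_LZA_L^T+\tfrac{\bar\eta}{1-a_1}LL^T+\tfrac{\bar v}{1-a_2}EE^T,\tag{2b}$$
$$\operatorname{diag}[Z^{-1},I]\succeq c_0[\,C^p\ \ I\,]^T\Pi[\,C^p\ \ I\,],\tag{2c}$$
$$\tau^2Z\succeq(A_L-\beta I)Z(A_L-\beta I)^T,\tag{2d}$$
$$\operatorname{diag}[Q,I]\succeq\mathcal M\operatorname{diag}[Q,\gamma^{-2}I]\mathcal M^T,\tag{2e}$$
and the off-diagonal $n\times n$ block of $Q$ is invertible.

After Schur complements and the change of variables of [12], these are the constraints of [10, Theorem 2]. In the notation used there, $Q=\mathcal X^{-1}$ and $Z=S^{-1}$. The cost in [10] is the trace of $Y$, the upper-left $n\times n$ block of $Q$.

### 3.3 Volumes

Let $\mathcal R_\Gamma$ be the set of plant states reached, at any time, under admissible perturbations and attacks that raise no alarm. Let $\mathcal R_0$ be the set reached under admissible perturbations alone. Define
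$$V_0=\frac{\operatorname{vol}(\operatorname{conv}\mathcal R_0)}{\operatorname{vol}\mathbb B^n},\qquad V=\frac{\operatorname{vol}\mathcal R_\Gamma}{\operatorname{vol}\mathbb B^n},\qquad \bar V=\det(\alpha Y)^{1/2},\quad\alpha=\frac{3-a}{1-a}.$$
Thus $V$ is the security metric and $\bar V$ is its ellipsoidal certificate.

For a linear time-invariant (LTI) controller, $\mathcal R_0$ is an increasing union of convex sets, and hence convex. So $V_0\le V$ for every monitor without false alarms. By [10, Theorem 2], a feasible point meets the gain specification, has no false alarms from rest, and satisfies $\mathcal R_\Gamma\subseteq\{x:x^TY^{-1}x\le\alpha\}$. Therefore
$$V_0\le V\le\bar V.$$

We write $\bar V^*$ for the infimum of $\bar V$ over feasible points. Our lower bounds compare $V_0$ with $\bar V^*$. They therefore apply whether true or certified volumes are used on either side.

## 4 Analysis Tools: Bounds on Volumes

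**Definition 1** *A* feedforward instance *has one sensor, $\Gamma=1$, $C^p=0$, $E=I$, $\bar v=1$, $\bar\eta\ge1$, $D_2=0$, $\|A^p\|\le\frac14$, $\|C^s\|\le\frac18$, and*
$$\gamma=\epsilon_0=1,\qquad a=b=\tau=\tfrac12,\qquad\beta=\tfrac14.$$
*The* pulse response *of a controller is the attack-free trajectory with $\eta_0=\sqrt{\bar\eta}$ and all other perturbations zero.*

In such an instance the sensor reads an exogenous signal, and $r_k=\bar y_k$. We first bound the volume from below.

**Lemma 2** *Consider a feedforward instance and any causal controller that maps zero input to zero output. Let $X=[x_1,\dots,x_d]$, $d\le n$, be formed from the pulse response. Then $V_0\ge\det(X^TX)^{1/2}/(2d)^d$. In particular, $\sigma_{\min}(X)\ge2d\sqrt K$ implies $V_0\ge K^{d/2}$.*

***Proof:*** Varying the most recent process perturbation shows that $\mathcal R_0$ contains the unit balls centered at $0,x_1,\dots,x_d$. Its convex hull therefore contains the orthogonal product of the simplex with these vertices and a unit ball of dimension $n-d$. The simplex has volume $\det(X^TX)^{1/2}/d!$, and $\operatorname{vol}\mathbb B^n\le2^d\operatorname{vol}\mathbb B^{n-d}$. ■

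The next lemma uses the fact that (2a) and (2e) share the matrix $Q$.

**Lemma 3** *At every feasible point of a feedforward instance, the pulse response satisfies $|s_0|\le\sqrt{\bar\eta}$. For $t\ge1$, it satisfies $|s_t|\le1$ and $x_tx_t^T\preceq Y$.*

***Proof:*** Let $\tilde A,\tilde C,\tilde D$ be the state, output, and feedthrough blocks of $\mathcal M$. Let $\zeta_t=(x_t,x_t^c)$, so that $\zeta_1=\sqrt{\bar\eta}\,(B^pD^c,B^c)$.

By (2c), $\Pi^{-1}\ge c_0\ge\bar\eta$. The upper-left block of (2a) then gives $Q\succeq\tilde AQ\tilde A^T+\zeta_1\zeta_1^T$. By induction, $Q\succeq\zeta_t\zeta_t^T$ for all $t\ge1$.

The lower-right block of (2e) gives $\tilde CQ\tilde C^T+\tilde D\tilde D^T\preceq I$. Since $s_0=\tilde D(\eta_0,0)$ and $s_t=\tilde C\zeta_t$ for $t\ge1$, the claims follow. ■

Finally, we show how to construct feasible points.

**Lemma 4** *Consider a feedforward instance and a controller of order at most $n$ with $\|A^c\|\le\frac14$ and $|B^c|\le1$. Suppose that a matrix $T$ satisfies*
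$$A^pT+B^pC^c=TA^c,\quad B^pD^c=TB^c,\quad C^sT+D^sC^c=0,\quad |D^sD^c+D_1|\le\tfrac14.\tag{3}$$
*Then there is a feasible point with $Y=8I+4(\bar\eta+4)TT^T$, and consequently*
$$\bar V^*\le10^n\prod_i\big(1+\sqrt{\bar\eta}\,\sigma_i(T)\big).\tag{4}$$

***Proof:*** Pad the controller and $T$ with zeros to reach order $n$. Take $L=0$, $a_1=a_2=\frac12$, and $\Pi=1/c_0$, where $c_0=\bar\eta+4$. Put $\tilde x=x-Tx^c$. By (3),
$$\tilde x_{k+1}=A^p\tilde x_k+v_k,\qquad x^c_{k+1}=A^cx^c_k+B^c\bar y_k,\qquad e_{k+1}=A^pe_k+v_k,$$
and without attacks $s_k=C^s\tilde x_k+(D^sD^c+D_1)\eta_k$.

In these coordinates choose $Q=\operatorname{diag}[8I,4c_0I]$ and $Z=8I$. Then (2b)–(2d) hold by inspection. The two terms on the right of (2a) are at most $\frac18$ and $\frac12$ times its left side, respectively. The right side of (2e) is at most
$$\operatorname{diag}[2I,(c_0/4+2)I,\tfrac38I]\prec\operatorname{diag}[Q,I].$$

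Returning to the original coordinates gives the stated $Y$. Both inequalities that involve $Q$ are strict, so its off-diagonal block can be made invertible without changing $Y$. Lastly, $\alpha=5$ and $5Y\preceq100(I+\bar\eta TT^T)$, which gives (4). ■

## 5 Limits of Synthesis

### 5.1 The Trace Objective

Call a feasible point a *trace design* if its value of $\operatorname{trace}Y$ is at most twice the infimum.

**Proposition 2** *Under Assumption 1, every trace design satisfies $\bar V\le2^{n/2}(\bar V^*)^n$. Conversely, for every $n\ge2$ there are constants $c_n,C_n>0$ such that, for every $K\ge1$, some feedforward instance of order $n$ has $\bar V^*\le C_nK$, while all its trace designs have $V\ge c_nK^{n-1}$.*

***Proof:*** Let $Y'$ and $\bar V'$ belong to any feasible point. By (2a) and Assumption 1, $Y'\succeq I$. Hence the largest eigenvalue of $\alpha Y'$ is at most its determinant. For a trace design, the inequality of arithmetic and geometric means gives
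$$\bar V^{2/n}\le\tfrac1n\operatorname{trace}(\alpha Y)\le\tfrac2n\operatorname{trace}(\alpha Y')\le2(\bar V')^2.$$
This proves the first claim.

For the second, take scalar states $\xi^0,\dots,\xi^{n-1}$ and $\bar\eta=K^2$. Omitting the process noise from the display, let
$$\xi^0_{k+1}=32n\,u^1_k,\quad \xi^1_{k+1}=u^2_k,\quad \xi^{t+1}_{k+1}=\tfrac14\xi^t_k\ \ (1\le t\le n-2),\quad s_k=4(u^1_k+u^2_k-\eta_k).$$

The control $u=(\bar y,0)$ satisfies (3) with $A^c=0$, $B^c=1$, and a single column $T$ of norm $32n$. So $\bar V^*\le10^n(1+32nK)$.

The control $u=(0,\bar y)$ satisfies (3) when the controller state copies the delay line and $T$ is its embedding. The resulting feasible point has trace at most $28nK^2$.

A trace design thus has $\operatorname{trace}Y\le56nK^2$. Lemma 3 gives $32n|u_0^1|\le\sqrt{56n}\,K$ and $|u^1_0+u^2_0-K|\le K/4$, so $u_0^2\ge K/2$. The delay-line rows of $[x_1,\dots,x_{n-1}]$ form a triangular matrix with diagonal entries $4^{1-t}u^2_0$. Lemma 2 completes the proof. ■

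### 5.2 Other Objectives under the Same Constraints

The example is specific to the trace. We now show that every efficient method incurs almost the same exponent. All instances below have rational data written in binary.

**Theorem 1** *Fix $\varepsilon\in(0,1)$ and $C\in\mathbb N$. Given a feedforward instance of order $n$ and a number $U\ge2^{n^C}$, it is NP-hard to distinguish between:*

*(a) $\bar V^*\le U$;*

*(b) every feasible point has $V_0\ge U^{\,n^{1-\varepsilon}}$.*

***Proof:*** We reduce from 3-SAT, adding unused variables so that $N$ is large and at least the number of clauses. Apply Proposition 1 with $\varepsilon/3$, and put
$$n=\nu,\qquad K=2^{n^C}10^n(4dR^{d+1})^2,\qquad U=K^{3\rho},\qquad\bar\eta=K^2.$$
The input is $u=(u^1,u^2)\in\mathbb R^\nu\times\mathbb R^\ell$. Let $B_2$ place the entries of $u^2$ in the last positions of the $\ell$ blocks, and define
$$x_{k+1}=R^{-1}Jx_k+u^1_k+B_2u^2_k+v_k,\qquad s_k=\big(R(\Phi u^1_k-\phi\eta_k),\ R^{-1}u^1_k\big).$$

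*Satisfiable case.* Let $\mu=\sum_i\mu^i$ be the sum of atoms from Proposition 1(i). Their nodes satisfy $|y_i|\le|\mu^i|\le R/4$. Take
$$A^c=\operatorname{diag}[y_i/R],\qquad B^c=\rho^{-1}(1,\dots,1)^T,\qquad D^c=(\mu,0),\qquad T=\rho\,[\mu^1,\mu^2,\dots].$$
The vectors $J\mu^i$ and $y_i\mu^i$ differ only in the last position of one block. Hence the first equation of (3) has a solution $C^c$ that acts only through $u^2$. The other conditions in (3) hold because $s$ involves neither $x$ nor $u^2$, $\Phi\mu=\phi$, and $|\mu|\le R/4$.

Since $\operatorname{rank}T\le\rho$ and $\|T\|\le\rho R/4$, (4) gives $\bar V^*\le10^nK^{2\rho}\le U$.

*Unsatisfiable case.* Take the pulse response of any feasible point, and put $\mu=u_0^1/K$. By Lemma 3, $|\Phi\mu-\phi|\le1/R$ and $|u^1_t|\le R$ for $t\ge1$. Proposition 1(ii) gives $\sigma_{\min}(H(\mu))\ge1/R$.

For $0\le t<d$ we have $PJ^tB_2=0$, and therefore
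$$R^tPx_{t+1}=K\,PJ^t\mu+\sum_{i=1}^tR^iPJ^{t-i}u^1_i.$$
The sum has norm at most $dR^d$. So $PX\operatorname{diag}[1,R,\dots,R^{d-1}]$ is within $d^2R^d$ of $KH(\mu)$, and
$$\sigma_{\min}(X)\ge R^{-d}\big(K/R-d^2R^d\big)\ge2d\sqrt K.$$

By Lemma 2, $V_0\ge K^{d/2}=U^{d/(6\rho)}$. Since $\rho\le d^{\varepsilon/3}$ and $n\le d^{1+\varepsilon/3}$, we have $d/(6\rho)\ge n^{1-\varepsilon}$ for large $N$. ■

**Remark 1** The proof of Lemma 3 does not use the values of $a,b,\beta,\tau$, or $\epsilon_0$. Case (b) therefore persists when these parameters are tuned, as in the grid search over $(a,b)$ proposed in [10].

### 5.3 Arbitrary Controllers and Monitors

In Theorem 1, the shared matrix $Q$ prevents the controller from undoing its first move. The gain specification alone does not prevent this. We now amplify the first move so quickly that later moves cannot compete with it. The price is a delay line, which roughly squares the order of the plant.

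**Theorem 2** *Fix $\varepsilon\in(0,\frac12)$ and $C\in\mathbb N$. Given a feedforward instance of order $n$ and a number $U\ge2^{n^C}$, it is NP-hard to distinguish between:*

*(a) $\bar V^*\le U$;*

*(b) every causal controller, linear or not, with attack-free $\mathcal L_2$ gain at most $2^{n^C}$ has $V_0\ge U^{\,n^{1/2-\varepsilon}}$.*

***Proof:*** Again apply Proposition 1 with $\varepsilon/3$. Put $n=d\nu$, $\bar\eta=1$, and
$$\gamma'=2^{n^C},\quad G=2d^2R^2\gamma',\quad\Theta=(4G)^d,\quad K=(20dR\Theta)^n,\quad U=K^{3\rho}.$$
The states $\xi^0,\dots,\xi^{d-1}$ and the inputs $u^1,u^2$ all lie in $\mathbb R^\nu$. Omitting the process noise, the dynamics are
$$\xi^0_{k+1}=Ku^2_k,\qquad\xi^1_{k+1}=\Theta u^1_k,\qquad\xi^{t+1}_{k+1}=\tfrac14\xi^t_k\quad(1\le t\le d-2).$$
The performance output has three parts:
$$s^1=G(\Phi u^1-\phi\eta),\qquad s^2=R^{-1}u^1,\qquad s^3=G\Big(u^2-Pu^1-\sum_{t=1}^{d-1}\frac{4^{t-1}G^t}{\Theta}PJ^t\xi^t\Big).$$
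The choice of $\Theta$ gives $\|C^s\|\le\frac18$, so this is a feedforward instance. When $v=0$,
$$s^3_k=G\Big(u^2_k-\sum_{t=0}^{d-1}G^tPJ^tu^1_{k-t}\Big).\tag{5}$$

*Satisfiable case.* With $\mu$ from Proposition 1(i), use
$$u^1_k=\mu\bar y_k,\qquad u^2_k=\sum_{t=0}^{d-1}G^tPJ^t\mu\,\bar y_{k-t}.$$
Realize this controller with the $d$ states $x^{c,t}_k=4^{1-t}\bar y_{k-t}$, $1\le t\le d$. Then $\|A^c\|=\frac14$ and $|B^c|=1$.

Without attacks or process noise, we have $s=(0,\mu\eta/R,0)$ and $x=Tx^c$, where $T$ is given by
$$\xi^0=K\,H(\mu)\operatorname{diag}[1,4G,\dots,(4G)^{d-1}]\,x^c,\qquad\xi^t=\Theta\mu\,x^{c,t}\quad(t\ge1).$$
Since $x^c_k$ and $\eta_k$ can take arbitrary values in these linear identities, (3) holds.

The $\xi^0$ rows of $T$ have rank at most $\rho$ and norm at most $KdR\Theta$. The remaining rows have norm at most $R\Theta$. By (4),
$$\bar V^*\le10^n(1+R\Theta)^n(1+2KdR\Theta)^\rho\le K^{1+2\rho}\le U.$$

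*Unsatisfiable case.* Consider a controller with gain at most $\gamma'$. Zero perturbations give $s=0$ and hence $u=0$, so Lemma 2 applies.

The pulse response has $|s_t|\le\gamma'$ for all $t$. With $\mu=u_0^1$, this gives $|\Phi\mu-\phi|\le1/R$ and $|u^1_t|\le R\gamma'$. By (5), for $0\le t<d$,
$$|G^{-t}u^2_t-PJ^t\mu|\le\frac{(tR+1)\gamma'}{G}\le\frac1{2dR}.$$
So the matrix with columns $G^{-t}u^2_t$ is within $1/(2R)$ of $H(\mu)$. By Proposition 1(ii), its smallest singular value is at least $1/(2R)$.

As $\xi^0_{t+1}=Ku_t^2$ and $G\ge1$, we obtain $\sigma_{\min}(X)\ge K/(2R)\ge2d\sqrt K$. Lemma 2 gives $V_0\ge U^{d/(6\rho)}$. Finally, $n\le d^{2+\varepsilon/3}$, so $d/(6\rho)\ge n^{1/2-\varepsilon}$ for large $N$. ■

The two theorems also restrict algorithms that return a design without evaluating its volume.

**Corollary 1** *Assume P ≠ NP, and fix $\varepsilon\in(0,\frac12)$ and $C\in\mathbb N$. No polynomial-time algorithm performs either of the following tasks on all feasible instances satisfying Assumption 1:*

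*1) return the rational controller matrices of a feasible point with $V\le2^{n^C}(\bar V^*)^{n^{1-\varepsilon}}$;*

*2) return a rational LTI controller, of any order, that has gain at most $2^{n^C}\gamma$ and achieves $V\le2^{n^C}(\bar V^*)^{n^{1/2-\varepsilon}}$ with some monitor without false alarms.*

***Proof:*** Run the algorithm, up to its time bound, on the instance of Theorem 1 or Theorem 2 constructed with $\varepsilon/2$. Compute $d$ steps of the pulse response exactly. Accept if $s_0,\dots,s_{d-1}$ obey the bounds used in the unsatisfiable case of that proof and $\sigma_{\min}(X)^2<4d^2K$. These checks take polynomial time.

If the formula is unsatisfiable, the proofs above show that no controller passes both checks. If it is satisfiable, the returned controller obeys the bounds on $s$. For large $N$ it also has $V_0\le V<K^{d/2}$, because $2^{n^C}\le U$ and $\bar V^*\le U$. By Lemma 2, it is accepted. ■

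**Remark 2** The lower bounds already hold for the attack-free set $\mathcal R_0$. Neither a better monitor nor the sensor protection studied in [10] removes the difficulty.

## 6 Conclusion

We have determined, up to a factor $n^{\varepsilon}$, the exponent with which the volume metric of [10] can be optimized under the constraints proposed there. One semidefinite program with a trace objective gives the exponent $n$, and the exponent $n^{1-\varepsilon}$ is NP-hard. Any polynomial-time synthesis method, with or without LMIs, incurs an exponent of at least $n^{1/2-\varepsilon}$ unless P = NP.

Two questions remain open. For unrestricted controllers, we have not closed the gap between $n^{1/2-\varepsilon}$ and $n$. Also, our reductions use widely separated scales, so they do not settle the case of plants with polynomially bounded data.

## References

[1] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.

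[2] V. Blondel and J. N. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 35, 1997.

[3] D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

[4] M. Fazel, H. Hindi, and S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *American Control Conference*, 2003.

[5] V. Guruswami, X. Ren, and S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

[6] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56, 2009.

[7] T. Kaminaga and H. Sasahara. Convex reformulation of Minkowski-sum outer approximation for matrix ellipsoids in data-driven control. arXiv:2611.02553, 2026.

[8] K. Mahler. An application of Jensen's formula to polynomials. *Mathematika*, 7, 1960.

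[9] Y. Mo and B. Sinopoli. On the performance degradation of cyber-physical systems under stealthy integrity attacks. *IEEE Trans. Automat. Control*, 61, 2016.

[10] C. Murguia, I. Shames, J. Ruths, and D. Nešić. Security metrics of networked control systems (extended preprint). arXiv:1809.01808, 2018.

[11] OpenAI. Manuscript on polynomial-factor hardness of the closest vector problem, 2026. Cited from memory.

[12] C. Scherer, P. Gahinet, and M. Chilali. Multiobjective output-feedback control via LMI optimization. *IEEE Trans. Automat. Control*, 42, 1997.

[13] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, 54, 1990.

[14] A. Stafström, D. Arnström, A. Miksits, and D. Umsonst. Peak bounds for the estimation error under sensor attacks. arXiv:2602.04568, 2026.

[15] L. Ye, S. Roy, and S. Sundaram. On the complexity and approximability of optimal sensor selection for Kalman filtering. *American Control Conference*, 2018.

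## Appendix A: Proof of Proposition 1(ii)

Let the formula be unsatisfiable. Fix $\mu\in\mathbb R^\nu$ and a unit vector $p\in\mathbb R^d$. We prove that
$$|H(\mu)p|+|\Phi\mu-\phi|\ge2/R,\tag{A.1}$$
which implies (ii). Regard $p$ as a polynomial of degree less than $d$, and let $\mathcal Z\subset\mathbb C$ be its set of roots. We label each root with a truth assignment and then use the clauses that these assignments violate.

### A.1 Labeling the Roots

Choose an integer $\theta\in[0,w^{N+1})$ such that, for every $y\in\mathcal Z\cup\{0\}$, all $N+1$ base-$w$ digits of
$$(\lfloor\operatorname{Re}y\rfloor+\theta)\bmod w^{N+1}$$
lie in $[2,w-3]$. Such a $\theta$ exists, since a uniformly random one fails with probability at most $4(N+1)d/w=\frac12$.

Choose also $\theta'\in\{3,6,\dots,3d\}$ at distance more than one from every $|\operatorname{Im}y|$, $y\in\mathcal Z$. This is possible because each root excludes at most one candidate.

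Call $y\in\mathbb C$ *inner* if $0\le\operatorname{Re}y+\theta<w^{N+1}$ and $|\operatorname{Im}y|<\theta'$. For inner $y$, let $\Lambda(y)\in\mathbb F_2^N$ be the digits $1,\dots,N$ of $\lfloor\operatorname{Re}y\rfloor+\theta$ minus those of $\theta$, modulo 2. For all other $y$, let $\Lambda(y)=0$.

Take $y\in\mathcal Z\cup\{0\}$ and $\omega\in\{-2,\dots,2\}^N$. Adding $\iota\omega$ to $y$ causes no carry. A further displacement of modulus at most one changes only digit $0$ and does not cross the lines $\operatorname{Im}y=\pm\theta'$. Hence the closed unit disk centered at $y+\iota\omega$ has the following properties.

- If $y$ is inner, the whole disk is inner, and $\Lambda=\Lambda(y)+\omega\pmod2$ on it.
- If $y$ is not inner, the disk has no inner point, and $\Lambda=0$ on it.

In particular, $0$ is inner and $\Lambda(\iota z)=z$ for $z\in\{0,1\}^N$.

### A.2 Using the Violated Clauses

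The set $\mathcal U=\Lambda(\mathcal Z)$ has fewer than $d$ points. Assign to each of them one clause that it violates. For each clause, apply Lemma 1 to the indicator of the points assigned to it. Multiply each resulting summand by the indicator that the clause is violated.

This gives one function $\varphi_j:\mathbb F_2^N\to[-d!,d!]$ for every test $j$. It is constant on the cosets of $\mathcal K_j$ and vanishes on $S_j$. Moreover, $\sum_j\varphi_j=1$ on $\mathcal U$.

Put $F_j=\varphi_j\circ\Lambda$. Every step in $\Omega_j$ belongs to $\mathcal K_j$ modulo 2. Therefore, for $y\in\mathcal Z$, $\omega\in\Omega_j$, and $z\in S_j$,
$$F_j(y+\iota\omega)=F_j(y),\qquad F_j(\iota z)=0,\qquad\sum_jF_j(y)=1.\tag{A.2}$$

The polynomial
$$\Psi_j(y)=\pi_j(y)\,p(y)\prod_{\omega\in\Omega_j}p(y-\iota\omega)$$
has degree between $1$ and $D$. By Section A.1, $F_j$ is constant on the unit disk about each of its roots. Let $f_j$ be the Hermite interpolant of $F_j$ at these roots, counted with multiplicity, so that $\deg f_j<D$.

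By (A.2) and local constancy, there are polynomials $\chi_j$, $g_{j,\omega}$, and $g_0$, all of degree less than $D$, such that
$$f_j=\pi_j\chi_j,\qquad\Delta_\omega f_j=-p\,g_{j,\omega},\qquad1-\sum_jf_j=p\,g_0.\tag{A.3}$$

### A.3 Bounding the Coefficients

Let $\mathcal O$ be the union of the open disks of radius $\frac12$ about the inner roots of $\Psi_j$. Its boundary has length at most $\pi D$, lies in $|\zeta|\le M$, and has distance at least $\frac12$ from every root of $\Psi_j$. Near the remaining roots, $F_j$ equals $\varphi_j(0)$. Hermite's integral formula thus reads
$$f_j(y)=\varphi_j(0)+\frac1{2\pi i}\oint_{\partial\mathcal O}\frac{F_j(\zeta)-\varphi_j(0)}{\Psi_j(\zeta)}\cdot\frac{\Psi_j(\zeta)-\Psi_j(y)}{\zeta-y}\,d\zeta.$$

For $\zeta\in\partial\mathcal O$ and any root $y'$ of $\Psi_j$,
$$1+|y'|\le1+M+|\zeta-y'|\le(2M+3)|\zeta-y'|.$$
Multiplying over the roots gives $\|\Psi_j\|_1\le(2M+3)^D|\Psi_j(\zeta)|$. The last fraction in the integral, viewed as a polynomial in $y$, has $\|\cdot\|_1$ at most $DM^D\|\Psi_j\|_1$. Since $d\le D$ and $M\ge\max\{d,3\}$,
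$$\|f_j\|_1\le d!\,\big(1+D^2M^D(2M+3)^D\big)\le M^{5D}.$$
As $|\iota\omega|\le M$, it follows that $\|\Delta_\omega f_j\|_1\le2(1+M)^DM^{5D}\le M^{7D}$.

Mahler's inequality [8] states that $\|f\|_1\|g\|_1\le2^{\deg(fg)}\|fg\|_1$ for complex polynomials $f$ and $g$. We have $\|p\|_1\ge1$ and $\|\pi_j\|_1\ge1$, and there are fewer than $\ell$ tests. So (A.3) yields
$$\|\chi_j\|_1\le M^{8D},\qquad\|g_{j,\omega}\|_1\le M^{8D},\qquad\|g_0\|_1\le\ell M^{8D}.\tag{A.4}$$

### A.4 Completing the Proof

Extend the functionals linearly to complex polynomials. By (A.3),
$$1=\Big(\mu_0[pg_0]+\sum_{j,\omega}\mu_{j,\omega}[pg_{j,\omega}]\Big)+\Big(1-\mu_0[1]+\sum_j\Big(\mu_0[f_j]+\sum_{\omega}\mu_{j,\omega}[\Delta_\omega f_j]\Big)\Big).$$

The first bracket is a linear combination of the entries of $H(\mu)p$, weighted by the coefficients of $g_0$ and the $g_{j,\omega}$. By (1), the second is a linear combination of the entries of $\Phi\mu-\phi$, weighted by $-1$ and the coefficients of the $\chi_j$. By (A.4), both weight vectors have norm at most $2\ell M^{8D}\le R/2$. The Cauchy–Schwarz inequality now gives (A.1). ■
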